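# When a variance constraint must hold at every state

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bound on the variance of cumulative cost is a familiar way to limit risk in a Markov decision process (MDP), but a policy that meets the bound initially can violate it later. Osogami and Morimura proposed two remedies: impose the bound at every state, or replace it with a consistent objective such as the entropic risk measure. We show that the first remedy leads to the second. Suppose that the variance must be at most $\delta$ at every state and that the agent may waste cost. Then the least expected cost is at most the optimal entropic risk with parameter $1/\sqrt\delta$, plus $\sqrt\delta$. A nearly matching lower bound, uniform in the horizon, holds when the bad news from any one transition is small relative to $\sqrt\delta$. For a bound $\varepsilon$ on a general deviation measure $\mathsf D$, the parameter is $\mathsf D[\zeta]/\varepsilon$, where $\zeta$ is standard exponential. For irreducible MDPs, we determine the leading term of the price of the constraint, including when no action for wasting cost is provided. The same argument gives the sharp John–Nirenberg constant on an interval for every such deviation measure.

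*Keywords:* Markov decision processes, variance constraints, entropic risk measure, time-consistency, convex order, bounded mean oscillation

*2020 MSC:* 90C40, 60E15, 42B35

## 1. Introduction

An agent in a Markov decision process (MDP) often wants its cumulative cost to be both small and predictable. The classical formulation minimizes the mean under a bound on the variance [14]. That bound is checked only at the initial state, so the conditional variance can far exceed it at a later state.

Osogami and Morimura [15] study such inconsistency and suggest two ways around it. One is to use an objective whose optimal policy does not depend on the initial state, such as the entropic risk measure (ERM),
$$\mathsf{ERM}_\gamma[Y]\equiv\gamma^{-1}\ln \mathsf E[e^{\gamma Y}].$$
The other is to impose the constraint at every state that can be reached (Equation 15 and Corollary 3 of [15]):
$$\text{minimize }\ \mathsf E[X]\qquad\text{subject to }\ \mathsf{Var}[X\mid s]\le\delta\ \text{ for every reachable state } s. \tag{1}$$
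They do not solve (1), and we know of no later work that does.

In this paper, we ask what attitude toward risk an agent adopts by accepting (1). Although (1) mentions only two moments, the answer is the ERM with $\gamma=1/\sqrt\delta$. Up to errors that we bound explicitly, the value of (1) is the optimal ERM. It is achieved by taking the ERM-optimal actions and then waiting until the latest of the deadlines attached to the visited states. For other measures of deviation, only a numerical factor in $\gamma$ changes.

This is not the usual approximation $\mathsf{ERM}_\gamma\approx\mathsf E+\gamma\mathsf{Var}/2$. Indeed, the statement is false if the variance is constrained only initially. Over $N$ steps, the initial constraint costs $O(\sqrt{N\ln N})$, whereas (1) costs about $N\sigma^2/(2\sqrt\delta)$, where $\sigma^2$ is the variance per step.

Section 2 gives an example, and Section 3 defines the setting. Section 4 finds the optimal way to wait and proves the bounds in terms of the ERM. Section 5 applies these bounds to irreducible MDPs and to functions of bounded mean oscillation. Section 6 discusses related work.

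## 2. The price of a predictable arrival

Consider a traveler whose trip has $N$ legs. Each leg independently takes 10 or 30 minutes with equal probability. After the last leg, the traveler may wait before announcing the arrival. Let $X$ be the total time, including the wait.

First let $N=1$ and $\delta=25$, and allow a wait of 0 or 10 minutes. The only policy feasible for (1) waits after a fast leg and not after a slow one. A second traveler, who starts just after a fast leg, faces no uncertainty and does not wait. Hence the optimal policy for (1) still depends on the initial state.

This contradicts Theorem 4.1 of [15] as stated. Its proof improves a policy at one state without checking that the improved policy remains feasible at the preceding state. Strengthening the constraint keeps a policy feasible over time, but need not keep it optimal. We do not use that theorem.

Now let $N$ be large, let $\delta=2500$, and allow any wait. If the variance is constrained only at departure, it suffices by Hoeffding's inequality to wait until a fixed time $20N+O(\sqrt{N\ln N})$. This policy fails (1), because the fixed time becomes irrelevant after a long run of slow legs. To be feasible at such states, the traveler must plan to wait there too. That wait raises the variance at earlier states and forces further waiting. Table 1 shows the result.

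| Problem | Optimal value per leg as $N\to\infty$ |
|---|---|
| Mean, no constraint | 20 |
| Mean, variance constrained at departure | 20 |
| Mean, variance constrained at every state | between 20.973 and 20.994 |
| $\mathsf{ERM}_{1/50}$, no constraint | 20.993… |

Table 1: Minutes per leg for $\delta=2500$. The third row follows from Corollary 1 with $b=10$.

## 3. Markov decision processes

We consider an MDP with horizon $N$ and finitely many states and actions. As in [15], the state $S_n$ at time $n$ includes the history, so the states form a tree. A terminal state $s$ has cumulative cost $y(s)$, and $Y\equiv y(S_N)$. We write $S'$ for the random successor of the current state.

A *route* $\pi$ selects an action at each nonterminal state. A *policy* consists of a route and a nonnegative *wait* at each terminal state. Its total cost $X$ is $Y$ plus the wait. Waiting will be prohibited in part of Section 5.1.

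We write $X\le_{\rm icx}Z$ if $\mathsf E(X-t)^+\le\mathsf E(Z-t)^+$ for all real $t$. We write $X\le_{\rm cx}Z$ if, in addition, the means are equal. Both orders are preserved by mixtures. We use the following version of the deviation measures of [17].

**Definition 3.1.** *Fix $p\in[1,\infty)$. A deviation measure is a nonnegative functional $\mathsf D$ of the law of $X\in L^p$ such that:*

- *(D1) $\mathsf D[aX+c]=a\,\mathsf D[X]$ for $a\ge0$ and real $c$;*
- *(D2) $\mathsf D[X+Z]\le\mathsf D[X]+\mathsf D[Z]$;*
- *(D3) $X\le_{\rm cx}Z$ implies $\mathsf D[X]\le\mathsf D[Z]$;*
- *(D4) $\mathsf D[X]\le K_{\mathsf D}\|X\|_p$ for a constant $K_{\mathsf D}$, and $\mathsf D[\zeta]>0$.*

Throughout, $\zeta$ is exponential with mean one and independent of everything else. By (D2) and (D4), $\mathsf D$ is Lipschitz continuous on $L^p$. Table 2 lists examples.

| $\mathsf D[X]$ | $\mathsf D[\zeta]$ |
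|---|---|
| Standard deviation | $1$ |
| Mean absolute deviation from the mean | $2/e$ |
| Upper semideviation | $\sqrt{2/e}$ |
| Conditional tail expectation minus the mean, $\mathsf{CTE}_\alpha[X]-\mathsf E[X]$ | $\ln\frac1{1-\alpha}$ |

Table 2: Deviation measures and their values at the exponential distribution.

Fix $\varepsilon>0$. A policy is *feasible from $s$* if $\mathsf D[X\mid s']\le\varepsilon$ at $s'=s$ and at every state $s'$ that the policy reaches from $s$ with positive probability. Let $J(s)$ be the infimum of $\mathsf E[X\mid s]$ over these policies. Problem (1) is the case where $\mathsf D$ is the standard deviation and $\varepsilon=\sqrt\delta$. Let
$$\gamma\equiv\mathsf D[\zeta]/\varepsilon .$$

For $\theta>0$, let $V_\theta(s)$ be the minimum of $\mathsf{ERM}_\theta[Y\mid s]$ over routes, with no constraint. Then $V_\theta=y$ at terminal states, and elsewhere
$$V_\theta(s)=\min_aQ_\theta(s,a),\qquad Q_\theta(s,a)\equiv\mathsf{ERM}_\theta[V_\theta(S')\mid s,a]. \tag{2}$$
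Let $\pi_\theta$ be a route that attains every minimum in (2). The *$\theta$-surprise* of a possible transition $(s,a,s')$ is $V_\theta(s')-Q_\theta(s,a)$.

## 4. From the constraint to the entropic risk measure

### 4.1. Preliminaries

Waiting until a deadline $L$ replaces $X$ with $X\vee L\equiv\max\{X,L\}$. We need three facts about this operation. The third drives all of our lower bounds: a variable with a heavier upper tail can have a smaller deviation only if its mean is at least as large.

**Lemma 4.1.** *Let $X,Z\in L^p$.*

*(a) If $\varphi$ is nondecreasing and 1-Lipschitz, then $\mathsf D[\varphi(X)]\le\mathsf D[X]$. In particular, $\mathsf D[X\vee L]\le \mathsf D[X]$.*

*(b) If $X$ is bounded below and $X\le_{\rm icx}Z$, then $X\vee L\le_{\rm cx}Z$ for some $L\ge\operatorname{ess\,inf}X$.*

*(c) Suppose that $Z\ge z$ for a constant $z$, that $\mathsf E(X-t)^+\ge\mathsf E(Z-t)^+$ for all $t\ge z$, and that $\mathsf D[X]<\mathsf D[Z]$. Then $Z\le_{\rm icx}X$.*

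*Proof.* (a) Let $A=\varphi(X)$ and $R=X-A-\mathsf E[X-A]$. Both $R$ and $\mathbf 1\{A>t\}$ are nondecreasing functions of $X$, so $\mathsf E[R\,\mathbf 1\{A>t\}]\ge0$. Hence
$$\mathsf E(A+R-t)^+\ge\mathsf E[(A+R-t)\mathbf 1\{A>t\}]\ge\mathsf E(A-t)^+.$$
Thus $A\le_{\rm cx}A+R$. Since $A+R$ differs from $X$ by a constant, (D1) and (D3) give the claim.

(b) Since $\mathsf E[X]\le\mathsf E[Z]$, continuity gives $L\ge\operatorname{ess\,inf}X$ with $\mathsf E[X\vee L]=\mathsf E[Z]$. For $t\ge L$, we have $(X\vee L-t)^+=(X-t)^+$. For $t<L$, we have $\mathsf E(X\vee L-t)^+=\mathsf E[Z]-t\le\mathsf E(Z-t)^+$.

(c) For $t<z$, we have $\mathsf E(Z-t)^+=\mathsf E[Z]-t$. It therefore suffices to show that $\mathsf E[X]\ge\mathsf E[Z]$. Otherwise, choose $L$ with $\mathsf E[X\vee L]=\mathsf E[Z]$. Then $\mathsf E(X\vee L-t)^+\ge\mathsf E(Z-t)^+$ holds for $t\ge z$ by hypothesis, and for $t<z$ by equality of the means. Thus $Z\le_{\rm cx}X\vee L$. By (D3) and (a), $\mathsf D[Z]\le\mathsf D[X\vee L]\le\mathsf D[X]$, a contradiction. □

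### 4.2. Optimal waiting

Fix a route $\pi$. We define a random variable $X^\pi_s$ on the paths from $s$ by backward recursion. At a terminal state, $X_s^\pi\equiv y(s)$. At any other state, let $X^+_s\equiv X^\pi_{S'}$ and
$$L(s)\equiv\min\{L\ge\operatorname{ess\,inf} X_s^+ : \mathsf D[X_s^+\vee L]\le\varepsilon\},\qquad X^\pi_s\equiv X_s^+\vee L(s). \tag{3}$$
The minimum exists because the deviation in (3) is continuous in $L$ and vanishes for large $L$. For a state $s$ at time $n$,
$$X^\pi_s=\max\{L(S_n),\dots,L(S_{N-1}),Y\}.$$
We call the policy with this total cost the *deadline policy* of $\pi$ from $s$.

**Theorem 4.1.** *The deadline policy of $\pi$ from $s$ is feasible from $s$. If $X$ is the total cost of any policy with route $\pi$ that is feasible from $s$, then $X^\pi_s\le_{\rm icx}X$ given $s$. In particular, $J(s)=\min_\pi\mathsf E[X^\pi_s]$.*

*Proof.* Given a state $s'$ reached from $s$, the variable $X_s^\pi$ is the maximum of $X^\pi_{s'}$ and a constant. Feasibility follows from (3) and Lemma 4.1(a).

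We prove the ordering by backward induction. It is clear at terminal states. At another state, the policy is feasible from each possible successor, so $X_s^+\le_{\rm icx}X$ by induction. This finishes the step if $L(s)=\operatorname{ess\,inf}X_s^+$.

Otherwise, every $L\in[\operatorname{ess\,inf}X_s^+,L(s))$ satisfies $\mathsf D[X_s^+\vee L]>\varepsilon\ge\mathsf D[X\mid s]$. Lemma 4.1(c), with $z=L$, gives $X_s^+\vee L\le_{\rm icx}X$. Now let $L\uparrow L(s)$. □

Recursion (3) carries a whole distribution at each state. The next lemma compares these distributions with translates of a single one.

**Lemma 4.2.** *Let $v$ be a real function on the states, and let $Z\ge0$ be in $L^p$ and independent of the MDP.*

*(a) Suppose that $\mathsf D[Z]\le\varepsilon$, that $v\ge y$ at terminal states, and that $v(S')+Z\le_{\rm icx}v(s)+Z$ under $\pi$ at each nonterminal $s$. Then $\mathsf E[X_s^\pi]\le v(s)+\mathsf E[Z]$ for every $s$.*

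*(b) Suppose that $\mathsf D[Z]>\varepsilon$ and that $v+Z\le y$ almost surely at terminal states. Suppose also that, for each nonterminal $s$ and each action $a$,*
$$\mathsf E[(v(S')-v(s)+Z-t)^+\mid s,a]\ge\mathsf E(Z-t)^+\quad\text{for all }t\ge0. \tag{4}$$
*Then $J(s)\ge v(s)+\mathsf E[Z]$ for every $s$.*

*Proof.* (a) We show that $X_s^\pi\le_{\rm icx}v(s)+Z$, which is clear at terminal states. Elsewhere, induction gives
$$X_s^+\le_{\rm icx}v(S')+Z\le_{\rm icx}v(s)+Z.$$
By Lemma 4.1(b), $X_s^+\vee L\le_{\rm cx}v(s)+Z$ for some $L\ge\operatorname{ess\,inf}X_s^+$. By (D3), this $L$ is admissible in (3). Hence $X^\pi_s\le X_s^+\vee L$, which completes the step.

(b) We show that $v(s)+Z\le_{\rm icx}X$ for every policy feasible from $s$. This is again clear at terminal states. Elsewhere, induction gives $v(S')+Z\le_{\rm icx}X$. By (4),
$$\mathsf E[(X-t)^+\mid s]\ge\mathsf E(v(s)+Z-t)^+\quad\text{for all } t\ge v(s).$$
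Since $\mathsf D[X\mid s]\le\varepsilon<\mathsf D[Z]$, Lemma 4.1(c) applies with $z=v(s)$. □

Inequality (4) can be averaged over actions. Our lower bounds therefore also hold for routes that randomize.

### 4.3. Upper and lower bounds

For the upper bound, we take $Z$ exponential. For the lower bound, we need a bounded substitute. For $\beta,c>0$, let
$$\kappa\equiv\frac{\beta}{e^\beta-1}\ge1-\frac\beta2,\qquad Z_{\beta,c}\equiv I\min\{\zeta,c\},$$
where $I$ is an independent Bernoulli variable with mean $\kappa$. Jensen's inequality gives $\kappa\min\{\zeta,c\}\le_{\rm cx}Z_{\beta,c}$. Also, $\|(\zeta-c)^+\|_p=e^{-c/p}\|\zeta\|_p$. Therefore
$$\mathsf D[Z_{\beta,c}]\ \ge\ \kappa\,\mathsf D[\min\{\zeta,c\}]\ \ge\ \kappa\big(\mathsf D[\zeta]-K_{\mathsf D}\|\zeta\|_p\,e^{-c/p}\big). \tag{5}$$

**Lemma 4.3.** *Let $\Delta$ be independent of $Z_{\beta,c}$, with $\Delta\le\beta$ and $\mathsf E[e^\Delta]=1$. Then*
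$$\mathsf E(\Delta+Z_{\beta,c}-t)^+\ge\mathsf E(Z_{\beta,c}-t)^+\quad\text{for all } t\ge0.$$

*Proof.* Let $\psi(t)=\mathsf E(Z_{\beta,c}-t)^+$ and $\chi(t)=\kappa(e^{-t}-e^{-c})$. Then $\psi=\chi$ on $[0,c]$, and $\psi=0\ge\chi$ on $[c,\infty)$. On $[-\beta,0]$,
$$\psi(t)-\chi(t)=-t-\kappa(e^{-t}-1),$$
which is concave and vanishes at both endpoints. Hence $\psi\ge\chi$ on $[-\beta,\infty)$. For $t\in[0,c]$, it follows that
$$\mathsf E[\psi(t-\Delta)]\ge\mathsf E[\chi(t-\Delta)]=\chi(t)=\psi(t).$$
For $t>c$, the claim holds because $\psi(t)=0$. □

We can now state the main result.

**Theorem 4.2.** *Let $\gamma=\mathsf D[\zeta]/\varepsilon$.*

*(a) In every MDP and at every state $s$,*
$$J(s)\le\mathsf E[X^{\pi_\gamma}_s]\le V_\gamma(s)+1/\gamma .$$

*(b) Let $\theta,b>0$, and suppose that every $\theta$-surprise is at most $b$. If $\beta\ge\theta b$ and $\mathsf D[Z_{\beta,c}]>\theta\varepsilon$, then at every state $s$,*
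$$J(s)\ge V_\theta(s)-c/\theta .$$
*Such $\beta$ and $c$, depending only on $\mathsf D,\varepsilon,\theta,b$, exist whenever $\theta<b^{-1}\ln(1+\gamma b)$.*

The threshold $b^{-1}\ln(1+\gamma b)$ is at least $\gamma(1-\gamma b/2)$. Thus the two parameters nearly agree when $b$ is small relative to $\varepsilon$. Neither additive error depends on the horizon, the number of states, or the transition probabilities.

*Proof.* (a) Under $\pi_\gamma$, (2) gives, for every $t$,
$$\Pr\big(V_\gamma(S')+\zeta/\gamma>t\mid s\big)=\mathsf E\big[\min\{1,e^{\gamma(V_\gamma(S')-t)}\}\mid s\big]\le\min\{1,e^{\gamma(V_\gamma(s)-t)}\}.$$
The right side is $\Pr(V_\gamma(s)+\zeta/\gamma>t)$. Integrating the tails, we obtain
$$V_\gamma(S')+\zeta/\gamma\le_{\rm icx}V_\gamma(s)+\zeta/\gamma. \tag{6}$$
Since $\mathsf D[\zeta/\gamma]=\varepsilon$, Lemma 4.2(a) applies with $v=V_\gamma$ and $Z=\zeta/\gamma$.

(b) Let $v=V_\theta-c/\theta$ and $Z=Z_{\beta,c}/\theta$. Then $\mathsf D[Z]>\varepsilon$, and $v+Z\le y$ at terminal states. Given $s$ and $a$, the variable
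$$\Delta=\theta\big(V_\theta(S')-Q_\theta(s,a)\big)$$
satisfies the hypotheses of Lemma 4.3. Also, $v(S')-v(s)\ge\Delta/\theta$, because $Q_\theta(s,a)\ge V_\theta(s)$. This proves (4), and Lemma 4.2(b) gives the bound.

Finally, take $\beta=\theta b$. The condition $\theta<b^{-1}\ln(1+\gamma b)$ is equivalent to $\kappa\,\mathsf D[\zeta]>\theta\varepsilon$. By (5), any sufficiently large $c$ then works. □

For the variance, the relative gap between the two parameters is of second order.

**Corollary 1.** *Consider (1). Let $r=b/\sqrt\delta\in(0,1)$ and $\theta=\sqrt{(1-r^2)/\delta}$. If every $\theta$-surprise is at most $b$, then*
$$V_\theta(s)-\frac4\theta\ln\frac2r\ \le\ J(s)\ \le\ V_{1/\sqrt\delta}(s)+\sqrt\delta .$$

*Proof.* Take $\beta=r\ge\theta b$ and $c=4\ln(2/r)$. The mean of $Z_{\beta,c}$ is $m=\kappa(1-e^{-c})$, and its second moment is $2m-2\kappa ce^{-c}$. Thus
$$\mathsf{Var}[Z_{\beta,c}]=1-(1-m)^2-2\kappa ce^{-c}.$$
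We have $0\le1-m\le r/2+e^{-c}\le9r/16$ and $2ce^{-c}\le(4/e)e^{-c/2}=r^2/e$. Since $(9/16)^2+1/e<1$, the variance exceeds $1-r^2=\theta^2\delta$. Theorem 4.2 now applies. □

### 4.4. Remarks on the bounds

Some restriction on surprises is necessary. Consider a single step whose cost is $M$ with probability $\delta/M^2$ and zero otherwise. Its variance is below $\delta$, so $J=\delta/M$. Yet $V_\theta\to\infty$ as $M\to\infty$ for every $\theta>0$.

The gap between $\theta$ and $\gamma$ cannot be removed entirely either. To see this, we find the exact rate for independent costs.

**Proposition 1.** *Suppose that there is no choice of route and that $Y=Y_N$, where $Y_n=\xi_1+\dots+\xi_n$ and the $\xi_n$ are independent copies of a nonconstant, finitely supported $\xi$, revealed one per step. For $\lambda>\mathsf E[\xi]$, let $W_\lambda=\sup_{n\ge0}(Y_n-n\lambda)$. Then, at the initial state $s_0$,*
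$$\lim_{N\to\infty}\frac{J(s_0)}N=\lambda^\star\equiv\inf\{\lambda>\mathsf E[\xi]:\mathsf D[W_\lambda]\le\varepsilon\}.$$
*For (1), $\lambda^\star$ is the unique solution of*
$$\sum_{n\ge1}\frac1n\,\mathsf E\big[((Y_n-n\lambda)^+)^2\big]=\delta. \tag{7}$$

*Proof.* The variable $W_\lambda$ has an exponentially bounded tail and so lies in $L^p$. For independent $\xi$, it has the same law as $(\xi-\lambda+W_\lambda)^+$. If $\mathsf D[W_\lambda]\le\varepsilon$, Lemma 4.2(a) with $v=Y_n+(N-n)\lambda$ therefore gives $J(s_0)\le N\lambda+\mathsf E[W_\lambda]$.

If $\mathsf E[\xi]<\lambda<\lambda^\star$, then $\mathsf D[W_\lambda]>\varepsilon$. The variables $W^{k}=\max_{0\le n\le k}(Y_n-n\lambda)$ increase to $W_\lambda$ in $L^p$, so $\mathsf D[W^k]>\varepsilon$ for some $k$. This $W^k$ is bounded by a constant $C$. Moreover, $(\xi-\lambda+W^k)^+$ has the law of $W^{k+1}\ge W^k$. Lemma 4.2(b) with $v=Y_n+(N-n)\lambda-C$ gives $J(s_0)\ge N\lambda-C$. Together with $J(s_0)\ge N\mathsf E[\xi]$, this proves the limit.

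Spitzer's identity [21] states that
$$\ln\mathsf E[e^{-uW_\lambda}]=\sum_{n\ge1}\frac1n\big(\mathsf E[e^{-u(Y_n-n\lambda)^+}]-1\big),\qquad u\ge0.$$
Hence the left side of (7) is $\mathsf{Var}[W_\lambda]$. On $(\mathsf E[\xi],\max\xi]$, it is continuous and strictly decreases to zero. It tends to infinity as $\lambda\downarrow\mathsf E[\xi]$, by monotone convergence and the central limit theorem. □

For example, let $\xi=\pm1$ with equal probability. By dominated convergence, the left side of (7) divided by $(1-\lambda)^2$ tends to $\sum_nn2^{-n}=2$ as $\lambda\uparrow1$. Thus, as $\delta\to0$,
$$1-\lambda^\star\sim\sqrt{\delta/2},\qquad\text{whereas}\qquad 1-\mathsf{ERM}_{1/\sqrt\delta}[\xi]\sim\sqrt\delta\,\ln2 .$$
The constants, $0.707\ldots$ and $0.693\ldots$, are close but different.

Theorem 4.2 also locates the dependence on the initial state. Neither the route $\pi_\gamma$ nor its deadlines depend on where the agent starts. Only the set of deadlines already collected does. This remaining dependence is large. In Proposition 1, every policy feasible for (1) from $s_0$ has an expected wait of at least $(\lambda^\star-\mathsf E[\xi])N-o(N)$, while an agent who starts at a terminal state does not wait.

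## 5. Implications to previously studied problems

Section 5.1 treats the stationary MDPs for which Howard and Matheson [9] introduced the ERM criterion. Section 5.2 treats the analogue of (1) in harmonic analysis.

### 5.1. Irreducible Markov decision processes

Consider finitely many locations $i$, time-independent transition probabilities $P(j\mid i,a)$, and costs $q(i,a,j)$ with $|q|\le\bar q$. A state is a history of this process, and $Y_n$ is the cost accumulated by time $n$. Assume that every stationary route induces an irreducible chain on the locations.

For a stationary route $\pi$, let $\rho_\pi(\theta)$ be the Perron root of the matrix with entries $P(j\mid i,\pi(i))\,e^{\theta q(i,\pi(i),j)}$. We use the standard facts that this root and its normalized positive eigenvector are analytic in $\theta$, and that
$$\ln\rho_\pi(\theta)=\theta g_\pi+\theta^2\sigma_\pi^2/2+O(\theta^3).$$
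Here $g_\pi$ and $\sigma^2_\pi$ are the long-run mean and variance per step.

Let $g$ and $g^+$ be the smallest and largest $g_\pi$. Let $\sigma^2$ be the smallest $\sigma_\pi^2$ among routes with $g_\pi=g$. Then
$$\Lambda(\theta)\equiv\min_\pi\theta^{-1}\ln\rho_\pi(\theta)=g+\theta\sigma^2/2+O(\theta^2), \tag{8}$$
and $\Lambda$ is Lipschitz on $(0,1]$.

**Theorem 5.1.** *There are constants $K$ and $\varepsilon_0$, depending only on $P$, $q$ and $\mathsf D$, such that the following hold for all $\varepsilon\ge\varepsilon_0$, all $N\ge2$, and every initial state $s_0$.*

*(a) We have*
$$\Big|J(s_0)-N\Big(g+\frac{\sigma^2\,\mathsf D[\zeta]}{2\varepsilon}\Big)\Big|\le K\Big(\frac N{\varepsilon^2}+\varepsilon\ln\varepsilon\Big). \tag{9}$$

*(b) If $\mathsf D$ is the standard deviation, then $|J(s_0)-N\Lambda(1/\varepsilon)|\le K(N/\varepsilon^3+\varepsilon\ln\varepsilon)$.*

*(c) If $g^+>g$, then the problem remains feasible when waiting is prohibited, and its value still satisfies (9).*

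*(d) If $g^+>g$, waiting is prohibited, and the constraint is imposed only at $s_0$, then the value is within $K\sqrt{N\ln N}$ of $Ng$.*

For (c) and (d), the agent must imitate waiting with actions that are themselves noisy, and for (c) it must do so however unlucky the history. The next lemma, proved in Appendix A, provides this.

**Lemma 5.1.** *Suppose that $g^+>g$, and let $\bar g=(g+g^+)/2$. There is a constant $K_0$ with the following property. From every location and for every $k\ge0$, there is a $k$-step route whose cost $T$ satisfies $\|T-k\bar g\|_p\le K_0$ and $\mathsf D[T\mid s]\le K_{\mathsf D}K_0$ at every state $s$ that it reaches.*

*Proof of Theorem 5.1.* The proof has four parts.

*Part I: the ERM value.* Fix $\theta\in(0,1]$, a minimizing $\pi$ in (8), and its Perron eigenvector $w$, normalized to equal one at a fixed location. For all $i$ and $a$,
$$\sum_jP(j\mid i,a)\,e^{\theta q(i,a,j)}w(j)\ge\rho_\pi(\theta)\,w(i),$$
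with equality at $a=\pi(i)$. Otherwise, switching to $a$ at $i$ would give an irreducible matrix with a smaller Perron root.

Hence $Y_n+(N-n)\Lambda(\theta)+\theta^{-1}\ln w(i)$ solves (2) with terminal value $y+\theta^{-1}\ln w$. There are finitely many stationary routes, and each eigenvector is analytic in $\theta$ and identically one at $\theta=0$. So $\theta^{-1}\ln w$ is uniformly bounded. By monotonicity of (2), there is a constant $H$ such that
$$|V_\theta(S_n)-Y_n-(N-n)\Lambda(\theta)|\le H\qquad\text{for all }\theta\in(0,1]. \tag{10}$$
In particular, the values of $V_\theta$ at the successors of a state differ by at most $b\equiv2H+2\bar q$. Every $\theta$-surprise is therefore at most $b$.

*Part II: (a) and (b).* Theorem 4.2(a), (8) and (10) give the upper bound in (9). For the lower bound, take $\beta=\gamma b$ and $c=p\ln(1/\gamma)$. By (5), there is a constant $K'$ with
$$\mathsf D[Z_{\beta,c}]>(1-K'\gamma)\,\mathsf D[\zeta].$$
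For large $\varepsilon$, Theorem 4.2(b) thus applies with $\theta=\gamma(1-K'\gamma)$, and $c/\theta=O(\varepsilon\ln\varepsilon)$. Now use (8) and (10) again. Statement (b) follows from Corollary 1, (10), and the Lipschitz property of $\Lambda$, since there $\gamma-\theta\le b^2/\varepsilon^3$.

*Part III: (c).* Prohibiting waiting cannot lower the value, so we need only construct a route. Let
$$K_1=K_0+b+2\bar q,\qquad \theta=\frac{\mathsf D[\zeta]}{\varepsilon-K_{\mathsf D}K_1}.$$
For large $\varepsilon$, we have $\theta\in(0,1]$ and $\theta=\gamma+O(\varepsilon^{-2})$.

Along the route $\pi_\theta$, we define variables
$$U_n=F_n\vee\big(V_\theta(S_n)+\zeta/\theta\big),$$
starting with $F_0=-\infty$. Given $S_n$, (6) with parameter $\theta$ shows that $V_\theta(S_{n+1})+\zeta/\theta\le_{\rm icx}U_n$. By Lemma 4.1(b), we can choose $F_{n+1}$, as a function of $S_n$, so that
$$U_{n+1}\le_{\rm cx}U_n\quad\text{given }S_n. \tag{11}$$

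Then $M_n\equiv\mathsf E[U_n\mid S_n]$ is a martingale with $M_0=V_\theta(s_0)+1/\theta$ and $M_N\ge Y_N$. Given $S_n$, the variable $M_{n+1}$ is a 1-Lipschitz function of $V_\theta(S_{n+1})$. Hence $|M_{n+1}-M_n|\le b$.

Let $\tau$ be the first $n$ at which
$$G_n\equiv M_n-Y_n-(N-n)\bar g\ge0.$$
We have $\tau\le N$, since $M_N\ge Y_N$. Our route follows $\pi_\theta$ until $\tau$ and then follows the route of Lemma 5.1 with $k=N-\tau$. Its total cost is
$$X=Y_\tau+T=M_\tau-G_\tau+\big(T-(N-\tau)\bar g\big).$$
Thus $\mathsf E[X]\le M_0+K_0$, which has the required size by (8) and (10).

It remains to check feasibility. From time $\tau$ onward, it follows from Lemma 5.1. Consider a state $S_n$ with $n<\tau$. Then $G_{\tau-1}<0$, so $0\le G_\tau\le b+2\bar q$. The conditional $L^p$ norm of $X-M_\tau$ is therefore at most $K_1$.

By (11), the sequence $\mathsf E[(U_m-t)^+\mid S_m]$ is a supermartingale for each $t$. By Jensen's inequality, it dominates $(M_m-t)^+$. Optional stopping gives $M_\tau\le_{\rm cx}U_n$ given $S_n$. Using (D2)–(D4) and Lemma 4.1(a), we conclude that
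$$\mathsf D[X\mid S_n]\le\mathsf D[U_n\mid S_n]+K_{\mathsf D}K_1\le\mathsf D[\zeta]/\theta+K_{\mathsf D}K_1=\varepsilon .$$

*Part IV: (d).* Letting $\theta\downarrow0$ in (10) shows that every route has expected cost at least $Ng-H$.

Under a stationary route with $g_\pi=g$, the Poisson equation writes $Y_n-ng$ as a martingale with bounded increments plus a bounded term. By Azuma's inequality, there is $z=Ng+O(\sqrt{N\ln N})$ with $\|(Y_N-z)^+\|_p\le1$ under this route.

Follow it until the first $n$ with $z\ge Y_n+(N-n)\bar g$, and then use Lemma 5.1. If this happens at $n=0$, the resulting route is feasible and has mean at most $z+K_0$. Otherwise, the overshoot at the switch is at most $2\bar q$, and $X=Y_N>z$ on paths without a switch. Hence $\|X-z\|_p\le K_0+2\bar q+1$, which bounds both the mean and the deviation. □

### 5.2. Functions of bounded mean oscillation

The constraint in (1) bounds a martingale norm of bounded mean oscillation (BMO) [7]. In the classical version, states are replaced by subintervals. For a function $f$ on a bounded interval $A$, let $\langle f\rangle_A$ and $\mathsf D[f\mid A]$ be its mean and deviation under the uniform distribution on $A$.

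**Corollary 2.** *Let $f\in L^p(A_0)$ satisfy $\mathsf D[f\mid A]\le\varepsilon$ for every subinterval $A\subseteq A_0$. If $0<\theta<\mathsf D[\zeta]/\varepsilon$ and $c>0$ satisfies $\mathsf D[\min\{\zeta,c\}]>\theta\varepsilon$, then*
$$\langle e^{\theta f}\rangle_{A_0}\le e^{c}\,e^{\theta\langle f\rangle_{A_0}} .$$
*For $\theta=\mathsf D[\zeta]/\varepsilon$, the left side can be infinite.*

*Proof.* By scaling, let $\theta=1$. Truncating $f$ preserves the hypothesis by Lemma 4.1(a). By Fatou's lemma and dominated convergence, we may therefore assume that $f$ is bounded. By (5), we can choose $\beta$ so that $Z=Z_{\beta,c}$ has $\mathsf D[Z]>\varepsilon$.

Let $V(A)=\ln\langle e^f\rangle_A$. We show that $V(A)-c+Z\le_{\rm icx}f$ on every $A$, by induction on $\lfloor(\sup_{A_0} f-V(A))/\beta\rfloor$. Taking means then proves the inequality.

We use Riesz's rising sun lemma in the form of [10]. If $h$ is integrable on $A$ and $u\ge\langle h\rangle_A$, there are at most countably many disjoint subintervals $A_i$ with $\langle h\rangle_{A_i}=u$, outside of which $h\le u$ almost everywhere.

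Apply it to $h=e^f$ and $u=e^{V(A)+\beta}$. Each $A_i$ has $V(A_i)=V(A)+\beta$, and there are no such intervals in the base case. Let $V'$ equal $V(A)+\beta$ on the $A_i$ and $f$ elsewhere. By induction on the $A_i$, and by $Z\le c$ elsewhere,
$$V'-c+Z\le_{\rm icx}f\quad\text{on } A.$$
The variable $\Delta=V'-V(A)$ satisfies the hypotheses of Lemma 4.3. Lemma 4.1(c), with $z=V(A)-c$, completes the step.

For sharpness, consider $\ln(1/x)$ on $(0,1)$. On a subinterval $(a,a')$, it has the law of $-\ln(a+(a'-a)e^{-\zeta})$, a nondecreasing 1-Lipschitz function of $\zeta$. Its deviation is thus at most $\mathsf D[\zeta]$, but its exponential is not integrable. □

The John–Nirenberg constant associated with $\mathsf D$ is therefore exactly $\mathsf D[\zeta]$. For $\mathsf D[X]=\|X-\mathsf E[X]\|_p$, this value is known. It is due to Korenovskii [11] for $p=1$, Slavin and Vasyunin [19] for $p=2$, Slavin [18] for $1<p<2$, and Slavin and Vasyunin [20] for $p>2$. The last three use Bellman functions tailored to the range of $p$, and [18, 19] also obtain optimal multiplicative constants, which we do not. Corollary 2 treats all $p$ at once. It also covers measures such as $\mathsf{CTE}_\alpha-\mathsf E$, for which we know of no earlier determination of the constant.

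## 6. Conclusion

Imposing a bound on deviation at every state changes the character of the problem. When surprises are small, the agent pays what an agent with exponential utility would be willing to pay for certainty. The choice of deviation measure enters the leading term only through its value at the exponential distribution.

Imposing constraints at future states goes back at least to Geibel [8], and Chow and Pavone [3] study constraints given by nested risk measures. Algorithms and hardness results for variance criteria appear in [2, 14, 16], and for other deviation measures in [1]. These works do not constrain the deviation of total cost at every state. It is well known that a mean–variance agent can gain by discarding reward [13, 14, 16]. Kupper and Schachermayer [12] derive the ERM from an axiom of time-consistency. Here it emerges from a problem that, as Section 2 shows, is not consistent.

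Several of our tools have precedents. The deadline policy is related to the theorem of Coifman and Rochberg [4] that the logarithm of a maximal function lies in BMO. Running maxima that are optimal in convex order occur in the max-plus decomposition of El Karoui and Meziou [5]. Comparisons between BMO norms and exponential integrability, up to multiplicative constants, are the subject of [6, 22]. The rising sun lemma was applied to BMO in [10, 11]. What we add is the comparison principle of Lemma 4.2, which gives the exact leading constant, permits control, and applies to every deviation measure.

Two questions remain open. Theorem 4.1 finds the optimal wait for every route, but not the exactly optimal route when surprises are comparable to $\varepsilon$. We also do not know whether the finer estimate in Theorem 5.1(b) holds when waiting is prohibited.

## Appendix A. Proof of Lemma 5.1

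The route steers toward a target, and it moves the target only when the target is about to go out of reach. Since $L^p$ norms increase with $p$, we may assume that $p$ is an integer.

Let $\pi^-$ and $\pi^+$ be stationary routes with long-run means $g$ and $g^+$. From any location, their expected costs over $\ell$ steps are $\ell g+O(1)$ and $\ell g^++O(1)$. Call the cost of a block of $\ell$ steps, minus $\ell\bar g$, its *excess*. Fix $\ell$ so that the expected excess is at most $-2$ under $\pi^-$ and at least $2$ under $\pi^+$, from every location. The absolute excess is at most $B\equiv2\ell\bar q$.

Divide the $k$ steps into $m=\lfloor k/\ell\rfloor$ blocks, and act arbitrarily in the remaining steps. Let $x_j$ be the total excess of the first $j$ blocks, and let $\mathcal F_j$ be the history at that time. Then $|T-k\bar g-x_m|\le B$.

Start with $x_0=z_0=0$. In block $j$, use $\pi^-$ if $x_{j-1}\ge z_{j-1}$ and $\pi^+$ otherwise. Let $z_j$ be the point of $[x_j-(m-j),\,x_j+(m-j)]$ closest to $z_{j-1}$. In particular, $z_m=x_m$. Define
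$$d_j=|z_j-z_{j-1}|,\qquad w_j=|x_j-z_j|-(m-j)\le0 .$$
Then $w_j+d_j=|x_j-z_{j-1}|-(m-j)$, and $d_j>0$ implies $w_j=0$. The quantity
$$u_j\equiv w_j+d_j-w_{j-1}=|x_j-z_{j-1}|-|x_{j-1}-z_{j-1}|+1$$
satisfies $|u_j|\le B+1$. It follows that $d_j\le B+1$.

Let $\mu=(B+1)^{-2}$. There are two cases.

- If $|x_{j-1}-z_{j-1}|\ge B$, the block cannot cross the target, so $\mathsf E[u_j\mid\mathcal F_{j-1}]\le-1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathsf E[e^{\mu u_j}\mid\mathcal F_{j-1}]\le1$.
- Otherwise, $w_j+d_j\le2B-(m-j)$.

We also have $e^{\mu w_j}+\mu d_j\le e^{\mu(w_j+d_j)}$, because $w_j=0$ whenever $d_j>0$. In both cases, therefore,
$$\mathsf E[e^{\mu w_j}+\mu d_j\mid\mathcal F_{j-1}]\le e^{\mu w_{j-1}}+e^{\mu(2B-(m-j))}.$$
Summing over $j>i$ and adding $d_i$, with $d_0\equiv0$, we obtain
$$\mathsf E\Big[\sum_{j\ge i}d_j\,\Big|\,\mathcal F_i\Big]\le K_2\equiv B+1+\frac1\mu\Big(1+\frac{e^{2\mu B}}{1-e^{-\mu}}\Big).$$

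We now use the standard argument for energy inequalities [7]. Let $R_i=\sum_{j>i}d_j$. Then
$$R_i^p\le p!\sum_{i<j_1\le\dots\le j_p}d_{j_1}\cdots d_{j_p}.$$
Conditioning successively on $\mathcal F_{j_{p-1}},\dots,\mathcal F_{j_1},\mathcal F_i$ gives $\mathsf E[R_i^p\mid\mathcal F_i]\le p!\,K_2^p$.

Finally, consider a state at which exactly $i$ blocks are complete. With $R_{m+1}\equiv0$,
$$|T-k\bar g-z_i|\le B+|z_m-z_i|\le 2B+1+R_{i+1}.$$
The conditional $L^p$ norm of the left side is thus at most $K_0\equiv2B+1+(p!)^{1/p}K_2$. Since $z_i$ is known at this state, (D1) and (D4) bound the conditional deviation of $T$ by $K_{\mathsf D}K_0$. At the initial state, $z_0=0$ gives $\|T-k\bar g\|_p\le K_0$. □
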